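# A Short Proof of Giner's Theorem on the Clarke and Limiting Subdifferentials of Integral Functionals

Claude

*Autonomous unpublished manuscript*

Let $I_f$ be the integral functional on $L_p(\Omega,E)$, $1<p<\infty$, of a normal integrand $f$ with a lower bound of order $p$. Here $E$ is finite dimensional, the measure is complete and $\sigma$-finite, and $q$ is the conjugate exponent. Suppose that the measure is atomless and that, at a point $x$ where $I_f$ is finite, the pointwise limiting subdifferentials have a $q$-integrable selection and their closed convex hulls are the pointwise Clarke subdifferentials. For separable $L_p$, E. Giner proved that the limiting subdifferential of $I_f$ at $x$ is then norm dense in the Clarke subdifferential, and that the latter can be computed pointwise. We give a short proof of all the assertions of his theorem, without separability. The Fréchet subgradients that are needed come from one pointwise minimization, and Lebesgue's theorem gives their convergence.

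*Keywords:* Integral functionals, limiting subdifferential, Clarke subdifferential, proximal points, measurable selections

*2020 Mathematics Subject Classification:* 49J52, 49J53, 28B20, 46E30

## 1. Introduction

The subgradients of a convex integral functional are computed pointwise, as is known from the work of R. T. Rockafellar [19]. Without convexity the answer depends on the subdifferential and on the space. Lipschitzian integrands are treated by F. H. Clarke [3] and, on $L_2$, by F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski [4]. The limiting subdifferential on $L_1$ was determined by N. H. Chieu [2] and J.-P. Penot [18]. For $1<p<\infty$ and an atomless measure, E. Giner [11, Theorem 3.1] compared the Clarke and limiting subdifferentials with no Lipschitz hypothesis. His theorem is the subject of this article.

Among related works, E. Giner and J.-P. Penot [12] obtain exact formulas under regularity assumptions, and P. Mehlitz and G. Wachsmuth [15], [16] study limiting normals to decomposable sets, that is, the case of indicator integrands. Recently P. Evgeniev and M. Minkov [7] computed the Clarke tangent cone to such sets, and P. Evgeniev [6] the Clarke subdifferential for pointwise locally Lipschitzian integrands. Both papers allow atoms and infinite dimensional values, but their main results do not concern the limiting subdifferential.

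The only proof of the whole of Giner's theorem that we know is the original one. Its main difficulty is to produce Fréchet subgradients of $I_f$. To this end $\Omega$ is exhausted by sets on which the integrand is uniformly calm, and two theorems on lower compactness [10, Theorems 8.4 and 10.9] are applied on each set. The resulting subgradients are glued to one furnished by the theory of Asplund spaces. An approximation lemma from [9] and a diagonal argument in three indices then lead to limiting subgradients. The remaining assertions use a weak density theorem from [9] and the main theorem of [8].

None of these results is assumed here. We never try to show that a given pointwise subgradient is a Fréchet subgradient of $I_f$. Instead we minimize $f(\omega,e)+c(\omega)|e-z(\omega)|^p$ in $e$. A pointwise minimizer also minimizes the integral, so Fermat's rule provides a Fréchet subgradient of $I_f$. Letting the weight $c$ and the centre $z$ depend on $\omega$ makes dominated convergence applicable: large weights give pointwise convergence, and one fixed weight gives the integrable bound. The same selection lemma then yields the two other estimates that we need.

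The auxiliary ideas are not new. Approximation of subgradients through proximal points is classical [4], [21], and penalties of order $p$ are used by R. Correa, A. Hantoute and P. Pérez-Aros [5] to estimate subdifferentials of integrals from above. Proposition 4.3 combines the interchange rule of [13], [19] with the usual convexification by oscillation, also exploited in [11], [15], [16]. Lemmas 4.5 and 4.6, and the plan of deriving the second from the first, are due to Giner [8], [11]. We prove all of these, so that only textbook facts are quoted. Section 2 lists those facts, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Let $X$ be a reflexive Banach space, and let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. The Fréchet subdifferential $\partial^F\varphi(x)$ consists of the $x^*\in X^*$ such that
$$\varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle-o(\|y-x\|).$$
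It is empty at points where $\varphi$ is infinite. The definition gives *Fermat's rule*: if $x$ minimizes $\varphi+\psi$ and $\psi$ is Fréchet differentiable, then $-\psi'(x)\in\partial^F\varphi(x)$.

The limiting subdifferential $\partial^L\varphi(x)$ is the set of weak limits of sequences $x_n^*\in\partial^F\varphi(x_n)$ with $x_n\to x$ and $\varphi(x_n)\to\varphi(x)$. For a set $Y$, we write $\overline Y$ for its norm closure, $\overline{\operatorname{co}}\,Y$ for its closed convex hull, and $\overline Y^{\,\mathrm{seq}}$ for the set of weak limits of sequences in $Y$.

A vector $h$ belongs to the Clarke tangent cone $T^C_yY$ when $\operatorname{dist}(h,t_n^{-1}(Y-y_n))\to0$ for all sequences $y_n\to y$ in $Y$ and $t_n\to0_+$. The function $\varphi^C(x;\cdot)$ has for epigraph the Clarke tangent cone to $\operatorname{epi}\varphi$ at $(x,\varphi(x))$, see [3, Theorems 2.4.5 and 2.9.1]. The Clarke subdifferential is the closed convex set
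$$\partial^C\varphi(x)=\{x^*:\langle x^*,y\rangle\le\varphi^C(x;y)\text{ for all }y\in X\}.$$
It contains $\partial^L\varphi(x)$ [17, Theorem 3.57]. When it is nonempty, its support function is $\varphi^C(x;\cdot)$ [20]. As in [11], $\varphi$ has the *Clarke-limiting property* at $x$ if $\partial^C\varphi(x)=\overline{\operatorname{co}}\,\partial^L\varphi(x)$. The normal cones $N^L$ and $N^C$ are the corresponding subdifferentials of indicator functions.

Throughout, $(\Omega,\mathcal S,\mu)$ is a complete $\sigma$-finite measure space with $\mu\neq0$, and $\rho$ is a fixed positive measurable function with $\int\rho\,d\mu=1$. The space $E$ is finite dimensional. Since the choice of norm is immaterial, we take it Euclidean and identify $E^*$ with $E$. We fix $1<p<\infty$ and $q=p/(p-1)$, and write $L_p=L_p(\Omega,E)$. For a multifunction $M$, the set of its $q$-integrable selections is $L_q(M)$. The function $\|\cdot\|_p^p$ is Fréchet differentiable on $L_p$, with derivative $pJ(y)$ at $y$, where $J(e)=|e|^{p-2}e$ and $J(0)=0$. Note that $|J(e)|^q=|e|^p$.

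Measurability on $\Omega\times\mathbb R^d$ refers to $\mathcal S\otimes\mathcal B(\mathbb R^d)$. We use three standard theorems [1, Theorems III.22, III.23 and III.30].

* *Selection.* A multifunction with measurable graph and nonempty values has a measurable selection.
* *Projection.* The projection on $\Omega$ of a measurable set is measurable. Hence $\omega\mapsto\inf g(\omega,\cdot)$ is measurable whenever $g$ is.
* *Castaing representation.* A multifunction with measurable graph and nonempty closed values has a sequence of measurable selections which is dense in each value.

A *normal integrand* is a measurable function $f:\Omega\times E\to\mathbb R\cup\{\pm\infty\}$ such that each $f_\omega=f(\omega,\cdot)$ is lower semicontinuous. The growth condition is the following.

$(\mathcal H_p)$ *There are $k>0$ and an integrable $a\ge0$ such that, for almost every $\omega$,*
$$f(\omega,e)\ge-k|e|^p-a(\omega)\qquad\text{for all }e\in E.$$

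We write $f(y)$ for $\omega\mapsto f(\omega,y(\omega))$, and likewise $\partial^Ff(y)$, $\partial^Lf(y)$, $\partial^Cf(y)$. Under $(\mathcal H_p)$ the functional $I_f(y)=\int f(y)\,d\mu$ maps $L_p$ into $\mathbb R\cup\{+\infty\}$. It is lower semicontinuous by Fatou's lemma.

## 3. Main results

In 3.1–3.4, $f$ is a normal integrand satisfying $(\mathcal H_p)$, and $x\in L_p$ is a point where $I_f$ is finite.

**Theorem 3.1.** (a) *One has*
$$\overline{L_q(\partial^Lf(x))}^{\,\mathrm{seq}}\subset\partial^LI_f(x).$$

(b) *If $\mu$ is atomless and $L_q(\partial^Lf(x))\ne\emptyset$, then*
$$L_q(\overline{\operatorname{co}}\,\partial^Lf(x))\subset\overline{\partial^LI_f(x)}.$$

(c) *If, besides the hypotheses of* (b), *$f_\omega$ has the Clarke-limiting property at $x(\omega)$ for almost every $\omega$, then*
$$\partial^CI_f(x)=L_q(\partial^Cf(x))=\overline{\partial^LI_f(x)},$$
*and $I_f^C(x;y)=\int f_\omega^C(x(\omega);y(\omega))\,d\mu$ for every $y\in L_p$.*

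This is [11, Theorem 3.1], together with the formula of [11, Corollary 3.5]. Separability of $L_p$ is not assumed, and atoms are allowed in (a). The heart of the matter is the next statement, which is implicit in [11, Theorem 4.8 and Lemma 4.15].

**Theorem 3.2.** *For every $x^*\in L_q(\partial^Lf(x))$ there are $x_n\in L_p$ and $x_n^*\in\partial^FI_f(x_n)$ such that*
$$\|x_n-x\|_p+|I_f(x_n)-I_f(x)|+\|x_n^*-x^*\|_q\to0.$$

The remaining statements are not needed for Theorem 3.1. They show that the method also recovers the other results of [11, Section 3].

**Proposition 3.3.** *The set $\partial^LI_f(x)$ is nonempty if and only if $L_q(\partial^Lf(x))$ is nonempty.*

**Corollary 3.4.** *Let $\mu$ be atomless, and let $f_\omega$ be Lipschitzian around $x(\omega)$ for almost every $\omega$. Then $\partial^CI_f(x)=\overline{\partial^LI_f(x)}$, and this set equals $L_q(\partial^Cf(x))$ if it is nonempty. If the Lipschitz rate of $f_\omega$ at $x(\omega)$ is majorized by a $q$-integrable function, then $\partial^CI_f(x)=L_q(\partial^Cf(x))=\partial^LI_f(x)$.*

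**Corollary 3.5.** *Let $\mu$ be atomless, let $S:\Omega\rightrightarrows E$ be measurable with nonempty closed values, and let $x\in L_p(S)$. Then*
$$\overline{N^L_xL_p(S)}=N^C_xL_p(S)=L_q(N^C_xS),\qquad T^C_xL_p(S)=L_p(T^C_xS).$$

## 4. Proofs

After discarding a null set, we assume that $(\mathcal H_p)$ holds for every $\omega$ and that $a$ and $f(x)$ are finite everywhere. Put
$$M(\omega)=\partial^Lf_\omega(x(\omega)),\qquad K=L_q(M).$$
For $c>k$ and $z\in E$, put
$$P(\omega,c,z)=\operatorname*{argmin}_{e\in E}\,\bigl(f(\omega,e)+c|e-z|^p\bigr).$$
This set is nonempty, because the function minimized is proper, lower semicontinuous and coercive. We begin with two routine lemmas.

**Lemma 4.1.** *Let $g_n:\Omega\times\mathbb R^d\to[0,+\infty]$ be measurable. Suppose that the functions $\gamma_n(\omega)=\inf g_n(\omega,\cdot)$ have a common integrable majorant and tend to $0$ almost everywhere. Then there are measurable maps $u_n$ such that the integrals $\int g_n(\omega,u_n(\omega))\,d\mu$ are finite and tend to $0$.*

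**Proof of Lemma 4.1.** Select $u_n$ with $g_n(\omega,u_n(\omega))<\gamma_n(\omega)+\rho(\omega)/n$ almost everywhere, and apply the dominated convergence theorem. $\square$

**Lemma 4.2.** *The graphs of $P$ and $M$ are measurable.*

**Proof of Lemma 4.2** (compare [21, Chapter 14]). Let $(\xi_j,\tau_j)_j$ be a Castaing representation of $\omega\mapsto\operatorname{epi}f_\omega$. Then $e\in P(\omega,c,z)$ means that
$$f(\omega,e)+c|e-z|^p\le\tau_j(\omega)+c|\xi_j(\omega)-z|^p\quad\text{for all }j,$$
which is a measurable condition. Similarly, $v\in\partial^Ff_\omega(e)$ means that $f(\omega,e)$ is finite and that for each rational $\varepsilon>0$ there is a rational $\delta>0$ such that, for all $j$,
$$|\xi_j(\omega)-e|<\delta\ \Longrightarrow\ \tau_j(\omega)\ge f(\omega,e)+\langle v,\xi_j(\omega)-e\rangle-\varepsilon|\xi_j(\omega)-e|.$$
This condition is measurable in $(\omega,e,v)$. Consequently
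$$\min\Bigl(1,\ \inf\bigl\{|e-x(\omega)|+|f(\omega,e)-f(\omega,x(\omega))|+|v-w|:\ e\in E,\ v\in\partial^Ff_\omega(e)\bigr\}\Bigr)$$
is measurable in $\omega$. It is Lipschitzian in $w$, hence jointly measurable, and its zero set is the graph of $M$. $\square$

In particular, for $y\in L_p$ the function $s_y(\omega)=\sup_{v\in M(\omega)}\langle v,y(\omega)\rangle$ is measurable.

**Proposition 4.3.** *Suppose $K\ne\emptyset$. Then*
$$\sup_{u\in K}\langle u,y\rangle=\int s_y\,d\mu\quad(y\in L_p),\qquad\overline{\operatorname{co}}\,K=L_q(\overline{\operatorname{co}}\,M).\tag{1}$$
*If $\mu$ is atomless, then also $\operatorname{co}K\subset\overline K^{\,\mathrm{seq}}$.*

**Proof of Proposition 4.3.** Fix $u_0\in K$. Since $s_y\ge\langle u_0(\cdot),y(\cdot)\rangle$, the integral of $s_y$ is well defined, and it is the supremum of $\int\beta\,d\mu$ over the integrable $\beta\le s_y$. For such a $\beta$, set
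$$g_n(\omega,v)=\bigl(\beta(\omega)-\langle v,y(\omega)\rangle\bigr)^++|v|^q/n\quad\text{if }v\in M(\omega),$$
and $g_n=+\infty$ otherwise. The infima tend to $0$ and are at most $g_1(\omega,u_0(\omega))$. Lemma 4.1 gives $u_n\in K$ with $\liminf\langle u_n,y\rangle\ge\int\beta\,d\mu$. This proves the first formula in (1), the inequality $\le$ being obvious.

Every $x^*\in L_q(\overline{\operatorname{co}}\,M)$ satisfies $\langle x^*,y\rangle\le\int s_y\,d\mu$ for all $y$, so it lies in $\overline{\operatorname{co}}\,K$ by the Hahn–Banach theorem. Conversely, $L_q(\overline{\operatorname{co}}\,M)$ is closed, convex and contains $K$.

Now let $\mu$ be atomless, and let $u=\sum_{i=1}^N\lambda_iv_i$ be a convex combination of elements of $K$. The probability $\nu=\rho\mu$ is atomless, so any measurable set can be cut into $N$ pieces in the proportions $\lambda_i$. Choose successively partitions $(A_{n,i})_{i\le N}$ of $\Omega$ such that $\nu(A_{n,i}\cap B)=\lambda_i\nu(B)$ for each cell $B$ of the common refinement of the preceding partitions.

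For fixed $i$, the functions $1_{A_{n,i}}-\lambda_i$ are bounded by $1$ and orthogonal in $L_2(\nu)$. By Bessel's inequality and the density of $L_2(\nu)$ in $L_1(\nu)$,
$$\int(1_{A_{n,i}}-\lambda_i)\,w\,d\nu\to0\qquad\text{for all }w\in L_1(\nu).$$
Taking $w=\langle v_i(\cdot),y(\cdot)\rangle/\rho$ with $y\in L_p$ shows that the elements $\sum_i1_{A_{n,i}}v_i$ of $K$ converge weakly to $u$. $\square$

**Proof of Theorem 3.2.** We need one elementary estimate.

**Lemma 4.4.** *Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ satisfy $\varphi\ge-k\|\cdot\|^p-b$ for some real $b$, and let $v\in\partial^F\varphi(z)$. If $\varphi(e_n)+n\|e_n-z\|^p\le\varphi(z)$ for all large $n$, then*
$$e_n\to z,\qquad\varphi(e_n)\to\varphi(z),\qquad\limsup_n\,n^q\|e_n-z\|^p\le\|v\|^q.$$

**Proof of Lemma 4.4.** Put $r_n=\|e_n-z\|$. From $nr_n^p\le\varphi(z)+b+2^{p-1}k(r_n^p+\|z\|^p)$ we get $r_n\to0$. The definition of $\partial^F\varphi(z)$ then gives
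$$0\le nr_n^p\le\varphi(z)-\varphi(e_n)\le(\|v\|+o(1))\,r_n.$$
Thus $\varphi(e_n)\to\varphi(z)$ and $\limsup nr_n^{p-1}\le\|v\|$. Raise the last inequality to the power $q$. $\square$

**End of the proof of Theorem 3.2.** Replace $f$ by the normal integrand
$$f(\omega,x(\omega)+e)-f(\omega,x(\omega))-\langle x^*(\omega),e\rangle.$$
By Young's inequality it satisfies $(\mathcal H_p)$, with new $k$ and $a$. Its integral functional is $I_f(x+\cdot)-I_f(x)-\langle x^*,\cdot\rangle$. We may therefore assume that
$$x=0,\qquad x^*=0,\qquad f(\omega,0)=0,\qquad0\in\partial^Lf_\omega(0).$$

Put $m=k+1$. For $n\ge m$ and $(c,z,e)\in\mathbb R\times E\times E$, define
$$g_n(\omega,c,z,e)=\begin{cases}|z|^p+|f(\omega,e)|+c^q|e-z|^p&\text{if }m\le c\le n\text{ and }e\in P(\omega,c,z),\\+\infty&\text{otherwise.}\end{cases}$$
These functions are measurable by Lemma 4.2. We check the hypotheses of Lemma 4.1 for their infima $\gamma_n(\omega)$.

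*Domination.* Take $c=m$, $z=0$ and $e\in P(\omega,m,0)$. Then $f(\omega,e)+m|e|^p\le f(\omega,0)=0$. With $(\mathcal H_p)$ this gives $|e|^p\le a(\omega)$ and $-ma(\omega)\le f(\omega,e)\le0$. Hence $\gamma_n\le(m+m^q)a$.

*Convergence.* Let $z\in E$ and $v\in\partial^Ff_\omega(z)$. Take $c=n$ and $e_n\in P(\omega,n,z)$. Lemma 4.4, applied to $f_\omega$, gives
$$\limsup_n\gamma_n(\omega)\le|z|^p+|f(\omega,z)|+|v|^q.$$
Since $0\in\partial^Lf_\omega(0)$, the right side can be made arbitrarily small. So $\gamma_n(\omega)\to0$.

Lemma 4.1 now provides measurable $c_n,z_n,x_n$ such that $m\le c_n\le n$ and $x_n(\omega)\in P(\omega,c_n(\omega),z_n(\omega))$ almost everywhere, and
$$\int\bigl(|z_n|^p+|f(x_n)|+c_n^q|x_n-z_n|^p\bigr)\,d\mu\to0,\tag{2}$$
all these integrals being finite. As $c_n\ge1$, it follows that $x_n\to0$ in $L_p$ and $I_f(x_n)\to0$.

Being a pointwise minimizer, $x_n$ minimizes the functional
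$$y\mapsto I_f(y)+\|c_n^{1/p}(y-z_n)\|_p^p$$
on $L_p$. The second term is Fréchet differentiable because $c_n$ is bounded. By Fermat's rule,
$$x_n^*:=-p\,c_nJ(x_n-z_n)\in\partial^FI_f(x_n).$$
Finally $\|x_n^*\|_q^q=p^q\int c_n^q|x_n-z_n|^p\,d\mu$, which tends to $0$ by (2). $\square$

**Proof of Theorem 3.1.** (a) Let $u_n\in K$ converge weakly to $x^*$. For each $n$, Theorem 3.2 gives $x_n$ and $x_n^*\in\partial^FI_f(x_n)$ with
$$\|x_n-x\|_p+|I_f(x_n)-I_f(x)|+\|x_n^*-u_n\|_q<1/n.$$
Then $x_n^*$ converges weakly to $x^*$, so $x^*\in\partial^LI_f(x)$.

(b) Proposition 4.3 and (a) give $\operatorname{co}K\subset\partial^LI_f(x)$. Therefore
$$L_q(\overline{\operatorname{co}}\,M)=\overline{\operatorname{co}}\,K\subset\overline{\partial^LI_f(x)}\subset\partial^CI_f(x).\tag{3}$$

For (c) we need an upper estimate of $I_f^C(x;\cdot)$, which the next two lemmas provide.

**Lemma 4.5.** *If $x_n\to x$ in $L_p$ and $\limsup I_f(x_n)\le I_f(x)$, then $(x_n,f(x_n))\to(x,f(x))$ almost everywhere along a subsequence.*

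**Proof of Lemma 4.5.** Along a subsequence, $x_n\to x$ almost everywhere and $|x_n|\le h$ with $h^p$ integrable. Put $d_n=f(x_n)-f(x)$. The negative parts $d_n^-$ tend to $0$ almost everywhere by lower semicontinuity, and $d_n^-\le kh^p+a+|f(x)|$. Hence $\int d_n^-\,d\mu\to0$, and
$$\int|d_n|\,d\mu=I_f(x_n)-I_f(x)+2\int d_n^-\,d\mu\to0.$$
A further subsequence of $(d_n)$ tends to $0$ almost everywhere. $\square$

**Lemma 4.6.** *Let $y\in L_p$, and let $\beta$ be integrable with $f_\omega^C(x(\omega);y(\omega))\le\beta(\omega)$ almost everywhere. Then $I_f^C(x;y)\le\int\beta\,d\mu$.*

**Proof of Lemma 4.6.** Let $(x_n,\alpha_n)\to(x,I_f(x))$ in $\operatorname{epi}I_f$ and $t_n\to0_+$. We must show that the distance from $(y,\int\beta\,d\mu)$ to $t_n^{-1}(\operatorname{epi}I_f-(x_n,\alpha_n))$ tends to $0$. Since the sequences are arbitrary, it suffices to do so along a subsequence. By Lemma 4.5 we may thus assume that $(x_n,f(x_n))\to(x,f(x))$ almost everywhere. Set
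$$g_n(\omega,e,r)=|e-y(\omega)|^p+|r-\beta(\omega)|\quad\text{if }f(\omega,x_n(\omega)+t_ne)\le f(\omega,x_n(\omega))+t_nr,$$
and $g_n=+\infty$ otherwise.

The choice $(e,r)=(0,0)$ bounds the infima by $|y|^p+|\beta|$. They tend to $0$ almost everywhere, because $(y(\omega),\beta(\omega))$ is Clarke tangent to $\operatorname{epi}f_\omega$ at $(x(\omega),f(\omega,x(\omega)))$. Lemma 4.1 gives $y_n\to y$ in $L_p$ and $\beta_n\to\beta$ in $L_1(\Omega,\mathbb R)$ with $f(x_n+t_ny_n)\le f(x_n)+t_n\beta_n$ almost everywhere. Integrating,
$$I_f(x_n+t_ny_n)\le\alpha_n+t_n\int\beta_n\,d\mu,$$
as required. $\square$

**End of the proof of Theorem 3.1.** Under the hypotheses of (c), the set $\partial^Cf_\omega(x(\omega))=\overline{\operatorname{co}}\,M(\omega)$ is nonempty almost everywhere. Hence $f_\omega^C(x(\omega);y(\omega))=s_y(\omega)$ almost everywhere, for each $y\in L_p$. It follows that
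$$I_f^C(x;y)\le\int s_y\,d\mu=\sup_{u\in K}\langle u,y\rangle\le I_f^C(x;y).$$
The first inequality is trivial if the integral is $+\infty$, and otherwise it is Lemma 4.6 with $\beta=s_y$. The equality is (1), and the last inequality follows from (3). This proves the formula for $I_f^C(x;y)$. By the Hahn–Banach theorem it also gives $\partial^CI_f(x)\subset\overline{\operatorname{co}}\,K$, so all the sets in (3) are equal. $\square$

**Proof of Proposition 3.3.** One implication is contained in Theorem 3.1(a). For the other, consider first any $z\in L_p$ and $z^*\in\partial^FI_f(z)$. For large $n$, select measurably $y_n(\omega)\in P(\omega,n,z(\omega))$. Then $f(y_n)+n|y_n-z|^p\le f(z)$, so $(\mathcal H_p)$ gives $y_n\in L_p$ once $n>2^{p-1}k$. By Fermat's rule in $E$, the function $w_n=-pnJ(y_n-z)$ belongs to $L_q(\partial^Ff(y_n))$. Lemma 4.4, now applied to $I_f$ on $L_p$, gives
$$y_n\to z,\qquad I_f(y_n)\to I_f(z),\qquad\limsup\|w_n\|_q\le p\|z^*\|_q.$$

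Suppose $\partial^LI_f(x)\ne\emptyset$, and apply this to each term of a sequence defining a limiting subgradient. Weakly convergent sequences being bounded, we obtain $x_j\to x$ with $I_f(x_j)\to I_f(x)$, and a bounded sequence $v_j\in L_q(\partial^Ff(x_j))$. Pass to the subsequence given by Lemma 4.5. For almost every $\omega$, all cluster points of $(v_j(\omega))$ then lie in $M(\omega)$. By Fatou's lemma, $\ell=\liminf|v_j|$ is $q$-integrable. Thus $M(\omega)$ contains a point of norm $\ell(\omega)$ almost everywhere, and a measurable selection of such points belongs to $K$. $\square$

**Proof of Corollaries 3.4 and 3.5.** We use two further consequences of [17, Theorem 3.57], for lower semicontinuous functions on reflexive spaces. First, $\partial^C\varphi(x)\neq\emptyset$ implies $\partial^L\varphi(x)\ne\emptyset$. Second, locally Lipschitzian functions and indicators of closed sets have the Clarke-limiting property.

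In Corollary 3.4, if $\partial^CI_f(x)$ is empty then so is $\partial^LI_f(x)$. Otherwise $K\ne\emptyset$ by Proposition 3.3, and Theorem 3.1(c) applies. If the Lipschitz rate has a $q$-integrable majorant $\ell$, then $M(\omega)$ is a nonempty subset of the ball of radius $\ell(\omega)$, so $K$ is nonempty and bounded. In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set [14, Section 2.8]. Hence $\overline K^{\,\mathrm{seq}}$ is closed, and Proposition 4.3 and Theorem 3.1 give
$$\partial^CI_f(x)=\overline{\operatorname{co}}\,K\subset\overline K^{\,\mathrm{seq}}\subset\partial^LI_f(x)\subset\partial^CI_f(x).$$

Corollary 3.5 is Theorem 3.1(c) for the indicator integrand of $S$, for which $0\in K$. The formula for tangent cones follows because the Clarke directional derivative of the indicator of a set is the indicator of its Clarke tangent cone. $\square$
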